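# A Sharp Lower Bound for Smooth Exact Reformulations Built from Constraint Values

Claude

*Autonomous unpublished manuscript*

**Abstract:** Feasible SQP methods treat general constraints by passing to a smooth parametric problem with one inequality for each of the $m$ original constraints. This study asks how far that transformation can be compressed. We admit any countable family of auxiliary problems, with extra variables, built by $C^1$ operations from finitely many adaptively chosen constraint values. For every smooth constraint map, each regular solution must become a local minimizer of some member, strict in the original variables and satisfying the Mangasarian-Fromovitz condition. For a nonconstant smooth objective in $n>m$ variables, we prove that $k$ inequalities which use $r_1,\dots,r_k$ successive rounds of constraint evaluations can achieve this only if $r_1+\dots+r_k\ge m$. In this model, the usual transformation is therefore optimal for one round, and no number of rounds gives an unconstrained reformulation. The bound is also attained at the opposite end: we construct an exact reformulation with a single inequality, $m$ rounds and no derivatives.

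**Key words:** General constrained optimization, feasible SQP method, exact penalty function, reformulation, lower bound

## INTRODUCTION

A feasible direction method needs room to move, and nonlinear equality constraints leave none. Mayne and Polak (1976) resolved this by relaxing every equality to an inequality and penalizing the slack linearly. The resulting problem is smooth, satisfies a constraint qualification, involves no derivatives of the data, and is exact for a finite parameter. It is used in feasible SQP methods (Lawrence and Tits, 1996; Jian *et al.*, 2005) and in interior point methods (Tits *et al.*, 2003). It is also the first step of Ren *et al.* (2007), whose QP subproblem accordingly has $m$ inequalities. We ask whether fewer would do.

It is classical that a differentiable penalty of the form $f(x)+p(h(x))$ is not exact in general (Bertsekas, 1975). Exactness can be recovered by giving up differentiability (Han and Mangasarian, 1979) or by putting constraint gradients into the penalty (Fletcher, 1970; Glad and Polak, 1979). Huyer and Neumaier (2003) obtained an exact penalty from function values by adding a variable. However, its minimizers lie on the boundary of the region where it is smooth, and Dolgopolik (2016) reduced penalties of that type to nonsmooth ones. We know of no earlier lower bound that allows arbitrary extra variables, extra evaluation points and retained inequalities.

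In this study, all three are allowed. The depth of an inequality is the number of successive rounds of constraint evaluations that it uses. For $m<n$ and a nonconstant objective, we show that smooth exact reformulations, as defined in the next section, need depths adding up to at least $m$. The new objective may have any depth. The transformation used by Ren *et al.* (2007) attains the bound with $m$ inequalities of depth one, and we attain it with one inequality of depth $m$. For $1<k<m-1$ inequalities, we only bracket the least possible maximal depth.

The lower bound combines Baire's theorem and a divisibility argument with value function estimates in the manner of Gauvin and Dubeau (1982). The construction imitates Fletcher's function. It uses the Faddeev-LeVerrier recursion (Gantmacher, 1959) and the idea of Steffensen (1933) of taking a residual as a difference increment.

## DESCRIPTION OF REFORMULATIONS

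The problem under study is

$$\min f(x)\quad\text{s.t.}\quad h_j(x)\le 0,\ j\in L_1,\qquad h_j(x)=0,\ j\in L_2, \tag{1}$$

where $x\in\mathbb R^n$ and $L_1,L_2$ partition $L=\{1,\dots,m\}$, $m\ge1$. Denote $h=(h_1,\dots,h_m)^T$ and $g=\nabla f$, and let $J$ be the Jacobian of $h$. The following assumption is always in force.

**H 1:** $f$ and $h$ are infinitely differentiable on $\mathbb R^n$.

We fix $f$ and let $h$ vary in $\mathcal H=C^\infty(\mathbb R^n,\mathbb R^m)$, with the topology of locally uniform convergence of all derivatives. This space is separable and completely metrizable. By Baire's theorem, every residual subset (the complement of a countable union of nowhere dense sets) is dense.

A KKT point of (1) is a *regular solution* if the active gradients are linearly independent, the active inequalities have positive multipliers, and the Hessian of the Lagrangian is positive definite on the null space of the active gradients. Equalities count as active. We need the standard stability property of such points (Robinson, 1974).

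**Lemma 1:** Let $x^0$ be a regular solution for $h^0$ with active set $A$. There are open neighborhoods $\mathcal N$ of $h^0$ and $X$ of $x^0$ such that each $h\in\mathcal N$ has exactly one KKT point $x(h)$ in $X$. This point is a regular solution with active set $A$, and it and its multiplier depend continuously on $h$.

**Proof:** By linear independence, any KKT point near $x^0$, for $h$ near $h^0$, has a multiplier near that of $x^0$. Its active set is therefore $A$, so it solves $g+J_A^T\lambda=0$, $h_A=0$. The Jacobian of this system is nonsingular at the given solution. Apply the implicit function theorem, with $h$ as a parameter in the $C^2$ functions on a closed ball. Regularity persists by continuity. ∎

We call $(\mathcal N,X)$ a *branch*.

**Definition 1:** A *reformulation* has variables $w=(x,y)\in\mathbb R^{n+q}$, $q\ge 0$, and a finite list of *calls*

$$z_l=\zeta_l\big(w,(o_s)_{s\in S_l}\big),\qquad o_l=h(z_l),\qquad l=1,\dots,T,$$

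where $S_l\subset\{1,\dots,l-1\}$. It produces the auxiliary problem

$$\min \Phi_0^h(w)\quad\text{s.t.}\quad \Phi_i^h(w)\le0,\ i=1,\dots,k, \tag{2}$$

where $k\ge0$, $\Phi_i^h(w)=\varphi_i\big(w,(o_s)_{s\in S_i'}\big)$ and $S_i'\subset\{1,\dots,T\}$. The maps $\zeta_l,\varphi_i$ are $C^1$ and independent of $h$. They may depend on $f$ in any way.

The *depth* of call $l$ is one plus the largest depth of a call in $S_l$. The depth $r_i$ of $\Phi_i$ is the largest depth of a call in $S_i'$. An empty maximum is zero. The *total depth* is $r_1+\dots+r_k$, so the objective is not counted.

**Definition 2:** A reformulation is *exact at* a regular solution $x^*$ if (2) has a feasible point $w^*=(x^*,y^*)$ such that:

1. Some vector $d$ satisfies $\nabla\Phi_i^h(w^*)^Td<0$ for all constraints active at $w^*$ (the Mangasarian-Fromovitz condition).
2. All feasible $w=(x,y)$ near $w^*$ satisfy $\Phi_0^h(w)\ge\Phi_0^h(w^*)$, with strict inequality if $x\ne x^*$.

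A countable family of reformulations is an *exact family* if, for every $h\in\mathcal H$ and every regular solution, some member is exact at that solution.

The member and the point $y^*$ may depend on the problem, and $y^*$ need not be unique. A scheme that is exact for all large values of a penalty parameter gives an exact family by restriction to integer values.

The transformation used by Ren *et al.* (2007) is

$$\min f(x)-c\sum_{j\in L_2}h_j(x)\quad\text{s.t.}\quad h_j(x)\le0,\ j\in L. \tag{3}$$

The penalty is printed there with a plus sign, but Lemma 1 of that paper corresponds to the sign in (3). In our terms, the known exactness of (3) reads as follows.

**Lemma 2:** The problems (3), $c=1,2,\dots$, form an exact family with $k=m$ and $r_1=\dots=r_m=1$.

**Proof:** Let $x^*$ be a regular solution with multiplier $\lambda$, and let $c>\max_j|\lambda_j|$. Adding $c$ to $\lambda_j$, $j\in L_2$, makes these multipliers positive and gives (3) the same Lagrangian as (1). So $x^*$ is a regular solution of (3). ∎

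## THE LOWER BOUND

Multiplying $a$ active constraints by a matrix $D$ near the identity does not move the solution, but it introduces the denominator $\det D$ into the multipliers. We shall show that the constraints of (2) have to reproduce this denominator. We begin with the algebra.

**Lemma 3:** Let $\nu\in\mathbb R^a\setminus\{0\}$, and let $b_0,\dots,b_k$ be polynomial maps from $a\times a$ matrices to $\mathbb R^a$. For $i\ge1$, suppose that $\deg b_i\le r_i-1$, where $b_i=0$ if $r_i=0$. If

$$D^{-T}\nu\in b_0(D)+\operatorname{span}\{b_1(D),\dots,b_k(D)\} \tag{4}$$

on a nonempty open set of invertible matrices, then $r_1+\dots+r_k\ge a$.

**Proof:** Let the columns of $B$ be a maximal subfamily of $b_1,\dots,b_k$ that is independent over the rational functions. Then $D^TB$ has a maximal minor $\Delta\not\equiv0$, and $\deg\Delta\le\sum r_i$. If $B$ has no columns, take $\Delta=1$.

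Where $\Delta(D)\neq0$, the columns of $B(D)$ span all of $b_1(D),\dots,b_k(D)$. Thus, on a nonempty open set, $D^{-T}\nu=b_0+B\mu$ with

$$D^TB\mu=\nu-D^Tb_0 .$$

By Cramer's rule, $\Delta\mu$ is polynomial in $D$. Hence $\Delta D^{-T}\nu$ equals a polynomial vector $p$, and we have the polynomial identity

$$\Delta\,\operatorname{adj}(D^T)\nu=p\det D .$$

Some component of $\operatorname{adj}(D^T)\nu$ is a nonzero polynomial of degree $a-1$. The determinant is irreducible of degree $a$, so it divides $\Delta$. Therefore $a\le\deg\Delta\le\sum r_i$. ∎

Next, we localize Definition 2. A *label* consists of:

- a reformulation and a set $\mathcal I\subset\{1,\dots,k\}$;
- a branch $(\mathcal N,X)$, whose active set $A$ has $a<n$ elements;
- a closed ball $U'\subset\mathbb R^{n+q}$ with rational center and rational radius $\delta>0$, and the concentric open ball $U$ of radius $2\delta$;
- a rational vector $d\in\mathbb R^{n+q}$ and a rational number $\rho>0$.

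Fix a label. Say that $w$ is *feasible for $h$* if $w\in U$ and $\Phi_i^h(w)\le0$ for $i\in\mathcal I$. Let $v(h)$ be the infimum of $\Phi_0^h$ over these points. Denote by $\mathcal C$ the set of $h\in\mathcal N$ with the following two properties.

**(P1)** $\nabla\Phi_i^h(w)^Td\le-1$ for all $w\in U$ and $i\in\mathcal I$.

**(P2)** The value $v(h)$ is attained at a point $w=(x(h),y)\in U'$ for which every call point $z_l$ either equals $x(h)$ or is at distance at least $\rho$ from it.

A point as in (P2) is a *witness* for $h$. Denote by $\mathcal B$ the set of $h\in\mathcal C$ that also satisfy the following.

**(P3)** $g(x(h))\neq0$, and every feasible point attaining $v(h)$ has $x$-part $x(h)$.

**Lemma 4:** For $h,\tilde h\in\mathcal H$, put

$$\eta(h,\tilde h)=\max_{i\in\mathcal I\cup\{0\}}\ \sup_U|\Phi_i^h-\Phi_i^{\tilde h}|.$$

(1) If $h,\tilde h\in\mathcal C$ and $\eta=\eta(h,\tilde h)$ satisfies $\eta\|d\|<\delta$, then

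$$v(\tilde h)\le v(h)+\eta\Big(1+\|d\|\sup_U\|\nabla\Phi_0^h\|\Big).$$

(2) $\mathcal C$ is closed in $\mathcal N$.

**Proof:** (1) Let $w$ be a witness for $h$. Then $w+\eta d\in U$, and (P1) gives $\Phi_i^h(w+\eta d)\le-\eta$ for $i\in\mathcal I$. So this point is feasible for $\tilde h$. Evaluating $\Phi_0^{\tilde h}$ there gives the bound.

(2) Let $h^s\in\mathcal C$ and $h^s\to h\in\mathcal N$. The call points, the functions $\Phi_i^{h^s}$ and their gradients converge uniformly on $U$. Thus $h$ satisfies (P1). Along a subsequence, witnesses $w^s$ converge to some $w\in U'$. This point is feasible for $h$, has $x$-part $x(h)$, and satisfies the condition on call points.

Let $\tilde w$ be any point feasible for $h$, and put $\eta_s=\eta(h,h^s)\to0$. Since $U$ is open, $\tilde w+\eta_sd$ is feasible for $h^s$ when $s$ is large. Hence

$$\Phi_0^{h^s}(w^s)\le\Phi_0^{h^s}(\tilde w+\eta_sd).$$

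In the limit, $\Phi_0^h(w)\le\Phi_0^h(\tilde w)$, so $w$ is a witness for $h$. ∎

**Lemma 5:** If $\mathcal C$ contains an open neighborhood $\mathcal O$ of some $h^0\in\mathcal B$, then $\sum_{i\in\mathcal I}r_i\ge a$.

**Proof:** Put $x^0=x(h^0)$, and let $X_0$ be the open ball of radius $\rho/4$ about $x^0$. Choose a smooth function $\chi$ that equals one on $X_0$ and vanishes outside the concentric ball of radius $\rho/2$. Shrink $\mathcal O$ so that $x(h)\in X_0$ for all $h\in\mathcal O$.

Call $h\in\mathcal O$ *admissible* if it differs from $h^0$ only in the components $A$ and only on the support of $\chi$. Admissible maps will be specified by their components $h_A$. The proof has four parts.

**A: Transfer of witnesses.** Let $h,\tilde h$ be admissible, with $\tilde h_A(x(h))=0$, and let $w$ be a witness for $h$. Each call point of $w$ is either $x(h)$ or lies outside the support of $\chi$. In both cases $h$ and $\tilde h$ agree there. By induction on $l$, all $z_l$ and $o_l$ at $w$ are the same for the two maps. Consequently,

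$$w\text{ is feasible for }\tilde h,\qquad v(\tilde h)\le\Phi_0^{\tilde h}(w)=v(h). \tag{5}$$

If $x(\tilde h)=x(h)$, we may exchange the two maps. Then $v(\tilde h)=v(h)$, and $w$ is a witness for both.

**B: The value is sensitive to the constraints.** For affine maps $\ell:\mathbb R^n\to\mathbb R^a$ in a small open ball $\mathcal L$ about zero, the maps

$$h_A^\ell=h_A^0+\chi\ell$$

are admissible. Put $\theta(\ell)=v(h^\ell)$. The functions $\Phi_i^{h^\ell}(w)$ are $C^1$ in $(w,\ell)$, so $\theta$ is locally Lipschitz by Lemma 4.

We claim that $\theta$ is not constant. Let $\lambda\in\mathbb R^a$ be the multiplier of $x^0$, which is nonzero by (P3). Since $a<n$, there are points $\xi\neq x^0$ arbitrarily close to $x^0$ with $h_A^0(\xi)=0$. With $J_A^0$ the Jacobian of $h_A^0$, put

$$e=g(\xi)+J_A^0(\xi)^T\lambda,\qquad \ell(x)=-\frac{e^T(x-\xi)}{\|\lambda\|^2}\,\lambda .$$

As $\xi\to x^0$, we have $e\to0$, so eventually $\ell\in\mathcal L$. By construction, $\xi$ is then a KKT point for $h^\ell$ with multiplier $\lambda$, and so $x(h^\ell)=\xi$.

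Apply (5) with $h=h^\ell$ and $\tilde h=h^0$. A witness for $h^\ell$ is feasible for $h^0$, has value $\theta(\ell)$, and has $x$-part $\xi\ne x^0$. By (P3), $\theta(\ell)>\theta(0)$, which proves the claim.

A locally Lipschitz function on a ball is differentiable almost everywhere, and it is constant if its derivative vanishes almost everywhere. Thus $\theta$ has a nonzero derivative at some $\ell_1\in\mathcal L$. Put $h^1=h^{\ell_1}$ and $x^1=x(h^1)$.

If $\ell(x^1)=0$, then (5) gives $\theta(\ell_1+t\ell)\le\theta(\ell_1)$ for small $t$ of either sign. The derivative therefore vanishes on all such $\ell$. It follows that

$$\theta'(\ell_1)\,\ell=\nu^T\ell(x^1)\quad\text{for all affine }\ell,\qquad\text{with }\nu\neq0. \tag{6}$$

**C: Mixing the constraints.** For $(D,u)$ near $(I,0)$ in $\mathbb R^{a\times a}\times\mathbb R^a$, define the admissible map

$$h_A^{D,u}=h_A^1+\chi\big((D-I)h_A^1+u\big).$$

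Regard $D^{-1}u$ as a constant affine map. On $X_0$ we have

$$h_A^{D,u}=D\,h_A^{\ell_1+D^{-1}u}.$$

If $\tilde\lambda$ is the multiplier of $x(h^{\ell_1+D^{-1}u})$, then this point is also a KKT point for $h^{D,u}$, with multiplier $D^{-T}\tilde\lambda$. Indeed, the components belonging to inequalities remain positive for $(D,u)$ near $(I,0)$. The two maps thus have the same solution, and part A gives

$$v(h^{D,u})=\theta(\ell_1+D^{-1}u). \tag{7}$$

Fix a witness $w^1$ for $h^1$. By part A, it is a witness for every $h^{D,0}$, and its call points and returned values do not depend on $D$.

Write $\Phi_i^{D,u}$ for the functions associated with $h^{D,u}$. For fixed $D$, equation (7) shows that $(w^1,0)$ is a local minimizer of

$$\Phi_0^{D,u}(w)-\theta(\ell_1+D^{-1}u)\quad\text{s.t.}\quad\Phi_i^{D,u}(w)\le0,\ i\in\mathcal I,$$

in the variables $(w,u)$. The objective is differentiable at this point, and the constraints are $C^1$. By (P1), $(d,0)$ is a Mangasarian-Fromovitz direction. Hence the KKT conditions hold. By (6), their $u$-part is

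$$D^{-T}\nu=b_0(D)+\sum_{i\in\mathcal I}\mu_i(D)\,b_i(D),\qquad b_i(D)=\nabla_u\Phi_i^{D,u}(w^1)\big|_{u=0}. \tag{8}$$

**D: Degrees.** Let a dot denote the derivative with respect to $u$ at $(w^1,0)$. Then

$$\dot z_l=\sum_{s\in S_l}\frac{\partial\zeta_l}{\partial o_s}\,\dot o_s .$$

The coefficients are independent of $D$, because $w^1$ and the values $o_s$ are. Let $J^1$ be the Jacobian of $h^1$. If $z_l=x^1$, then

$$(\dot o_l)_A=D\,J_A^1(x^1)\,\dot z_l+I.$$

The other components of $\dot o_l$, and all its components when $z_l\ne x^1$, are those of $J^1(z_l)\dot z_l$.

A call of depth one has $\dot z_l=0$. By induction, a call of depth $r$ has $\dot o_l$ polynomial in $D$ of degree at most $r-1$. The partial derivatives of $\varphi_i$ are also independent of $D$. So $b_0$ is polynomial and $\deg b_i\le r_i-1$, with $b_i=0$ if $r_i=0$. Lemma 3, applied to (8), completes the proof. ∎

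**Theorem 1:** Fix a smooth $f$ and a countable family of reformulations. For all $h$ in a residual subset of $\mathcal H$, the following holds. If a member of the family is exact at a regular solution $x^*$ that has $a<n$ active constraints and $g(x^*)\ne0$, then that member satisfies

$$r_1+\dots+r_k\ge a .$$

**Proof:** The pairs $(h,x^*)$ with $x^*$ a regular solution for $h$ form a subset of a separable metrizable space. They are therefore covered by countably many branches $\mathcal N\times X$. Consider the labels that use one of these branches and a member of the family with total depth less than $a$. There are countably many such labels.

Suppose that $h$ violates the assertion, and let $w^*$ be as in Definition 2. Take for $\mathcal I$ the active set at $w^*$, and take a rational $d$ with $\nabla\Phi_i^h(w^*)^Td<-1$ for $i\in\mathcal I$. Choose $U'\ni w^*$ so small that, on $U$, the other constraints are negative and both (P1) and item 2 of Definition 2 hold. Choose $\rho$ smaller than each nonzero distance from $x^*$ to a call point of $w^*$. Then $h$ belongs to the set $\mathcal B$ of one of our labels.

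It remains to show that each such $\mathcal B$ is nowhere dense. Otherwise its closure contains a nonempty open set $\mathcal O$, which must contain a point $h^0\in\mathcal B$. By Lemma 4, the neighborhood $\mathcal O\cap\mathcal N$ of $h^0$ lies in $\mathcal C$. Lemma 5 then shows that the total depth is at least $a$, a contradiction. ∎

**Corollary 1:** Let $m<n$, and let $f$ be smooth and nonconstant. Every exact family has a member of total depth at least $m$. In particular:

1. No exact family consists of unconstrained problems.
2. If every member has at most $k$ constraints, each of depth at most $r$, then $kr\ge m$.
3. Among exact families whose constraints have depth at most one, (3) has the least possible number of constraints.

**Proof:** Choose $x^0$ with $g(x^0)\neq0$, and linearly independent vectors $p_1,\dots,p_m$ with sum $-g(x^0)$. Put

$$h_j(x)=p_j^T(x-x^0)+M\|x-x^0\|^2 .$$

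For large $M$, the point $x^0$ is a regular solution with all $m$ constraints active and all multipliers equal to one. By Lemma 1, every nearby $h$ has a regular solution with $m$ active constraints and $g\ne0$. The residual set of Theorem 1 contains such an $h$. ∎

**Remarks:** The hypotheses cannot be dropped. Take $L_1=\emptyset$.

- Without differentiability, $f+c\|h\|_1$ is exact with $k=0$.
- Without the constraint qualification, the single inequality $\|h\|^2\le0$ suffices.
- If calls may return $J$, Fletcher's function is exact with $k=0$.
- If uncountable families are allowed, the augmented Lagrangians indexed by all multipliers give $k=0$.
- If only stationarity is required, $f+y^Th$ gives $k=0$. If strictness is omitted, a constant objective does.
- If $m=n$, then $\|h\|^2$ is exact. If $g(x^*)=0$, then $f+c\|h\|^2$ is exact at $x^*$ for large $c$.

## A REFORMULATION WITH ONE INEQUALITY

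We now show that the trade of inequalities for depth permitted by Theorem 1 really occurs. A difference quotient with a fixed increment is inexact. A difference whose increment vanishes at the solution, however, multiplies that increment by a derivative, exactly to first order. Nested differences produce polynomials in the derivatives, and one inequality performs the remaining division.

First let $L_1=\emptyset$, and fix $c>0$. For a matrix $Z$ with columns $Z_j\in\mathbb R^n$, denote by $\mathcal J(Z)$ the matrix with columns

$$c\,[h(x+Z_j/c)-h(x)].$$

The constraint is evaluated at $(x,t)\in\mathbb R^{n+1}$ as follows.

**Algorithm A:**

**Step 1:** Compute $h(x)$ and the $n\times m$ matrix $V=\mathcal J(I_n)^T$.

**Step 2:** For a scalar $s$, put $C_1(s)=sI_m$ and $W_1(s)=\mathcal J(sI_n)V$. Continue by

$$\beta_i(s)=\tfrac1i\operatorname{tr}W_i(s),\qquad C_{i+1}(s)=\beta_i(s)I_m-W_i(s),\qquad W_{i+1}(s)=\mathcal J\big(VC_{i+1}(s)\big).$$

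Compute $\beta_m(t)$ and $C_m(h_j(x))$, $j=1,\dots,m$, by this recursion.

**Step 3:** With $e_j$ the coordinate vectors of $\mathbb R^m$, put $p=\sum_{j}C_m(h_j(x))e_j$ and return

$$\Phi_1(x,t)=c\,[f(x-Vp/c)-f(x)]-\beta_m(t).$$

The auxiliary problem is

$$\min\ \Phi_0(x,t)=f(x)+t+\tfrac c2\|h(x)\|^2\quad\text{s.t.}\quad\Phi_1(x,t)\le0. \tag{9}$$

**Remarks:** The matrices $V$ and $W_1(t)$ have depth one, so $W_i(t)$ and $\beta_i(t)$ have depth $i$. Likewise, $C_i(h_j(x))$ has depth $i$. Hence $\Phi_1$ has depth $m$. Algorithm A uses $O(mn+m^3)$ values of $h$, two values of $f$ and no derivatives. Its purpose is to prove sharpness, and we make no claim about its numerical efficiency.

For the analysis, we add the usual rank assumption.

**H 2:** $J(x)$ has rank $m$ on a compact set $\Omega\subset\mathbb R^n$.

Fix $\tau>0$. All estimates below hold on a fixed neighborhood of $\Omega\times[-\tau,\tau]$, for large $c$, with constants independent of $c$. Put $K=J(x)V$.

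**Lemma 6:** Under H 1 and H 2, for large $c$, the matrix $K^{-1}$ is bounded, $\partial_t\Phi_1<0$, and

$$\Phi_1(x,t)=\hat\beta(x,t)\,\big(\Lambda(x,t)^Th(x)-t\big),$$

where $\hat\beta>0$ and $\Lambda$ are smooth. Moreover, $\Lambda$ and $\partial_x\Lambda$ are bounded, and

$$\partial_t\Lambda=O(1/c),\qquad \Lambda=\lambda_0+O(\|h\|+|t|),\qquad\text{where }\lambda_0=-K^{-T}V^Tg. \tag{10}$$

**Proof:** Put $\varepsilon=1/c$. The columns of $\mathcal J(Z)$ are

$$\int_0^1J(x+\sigma\varepsilon Z_j)Z_j\,d\sigma .$$

The difference of $f$ in Step 3 has a similar form. So all quantities in Algorithm A are smooth jointly in their arguments and $\varepsilon$, including at $\varepsilon=0$. At $\varepsilon=0$ we have $\mathcal J(Z)=JZ$ and $K=JJ^T$.

The Faddeev-LeVerrier recursion

$$\bar C_1=I,\qquad\bar\beta_i=\tfrac1i\operatorname{tr}(K\bar C_i),\qquad\bar C_{i+1}=\bar\beta_iI-K\bar C_i$$

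gives $\bar C_m=\operatorname{adj}K$ and $\bar\beta_m=\det K$, by Newton's identities and the Cayley-Hamilton theorem. The quantities in Step 2 vanish at $s=0$, and their derivatives in $s$ there obey this recursion. At $\varepsilon=0$ they are linear in $s$. Therefore

$$C_m(s)=s\,\hat C(x,s),\qquad\beta_m(s)=s\,\hat\beta(x,s),$$

where $\hat C,\hat\beta$ are smooth in $(x,s,\varepsilon)$ and equal $\operatorname{adj}K,\det K$ whenever $s=0$ or $\varepsilon=0$.

It follows that $p=Ph$, where $P$ has columns $\hat C(x,h_j(x))e_j$ and $P=\operatorname{adj}K+O(\|h\|)$. The first term of $\Phi_1$ is then $\gamma^Th$, with

$$\gamma^T=-\Big(\int_0^1g(x-\sigma\varepsilon Vp)\,d\sigma\Big)^TVP=-g^TV\operatorname{adj}K+O(\|h\|).$$

At $\varepsilon=0$ we have $\hat\beta=-\partial_t\Phi_1=\det(JJ^T)>0$. By compactness, $\hat\beta$, $-\partial_t\Phi_1$ and $\det K$ are bounded away from zero for small $\varepsilon$.

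Put $\Lambda=\gamma/\hat\beta$. This function is smooth in $(x,t,\varepsilon)$ and is independent of $t$ at $\varepsilon=0$, which gives the derivative bounds. Finally, $\hat\beta=\det K+O(|t|)$ gives the expansion in (10). ∎

**Theorem 2:** Let $L_1=\emptyset$, and assume H 1 and H 2. For all sufficiently large $c$:

(1) A point $(x,t)\in\Omega\times[-\tau,\tau]$ is a KKT point of (9) if and only if $t=0$ and $x$ is a KKT point of problem (1).

(2) A point $x^*\in\Omega$ is a local minimizer of problem (1) if and only if $(x^*,0)$ is a local minimizer of (9).

(3) If $x^*\in\Omega$ is a regular solution of problem (1), then $(x^*,0)$ is a regular solution of (9).

**Proof:** (1) Division of the constraint by $\hat\beta>0$ preserves KKT points. For the constraint $\Lambda^Th-t\le0$, stationarity reads

$$\mu\,(1-h^T\partial_t\Lambda)=1,\qquad g+\mu J^T\Lambda+\mu(\partial_x\Lambda)^Th+cJ^Th=0. \tag{11}$$

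At a KKT point, the first equation and (10) give $\mu=1+O(\|h\|/c)>0$. So the constraint is active, and $t=\Lambda^Th=O(\|h\|)$.

Multiply the second equation by $V^T$. Using $V^Tg+K^T\lambda_0=0$ and (10), we obtain

$$c\,K^Th=O(\|h\|).$$

Since $K^{-1}$ is bounded, $h=0$ for large $c$. Then $t=0$, $\mu=1$ and $g+J^T\Lambda=0$.

Conversely, if $h(x)=0$ and $g=-J^T\lambda$, then $\Lambda(x,0)=\lambda_0=\lambda$. Thus (11) holds at $(x,0)$ with $\mu=1$.

(2) If $h(x)=0$, then $(x,0)$ is feasible for (9) with value $f(x)$. A local minimizer $(x^*,0)$ of (9) is a KKT point because $\partial_t\Phi_1\neq0$, so $h(x^*)=0$ by part (1). Hence $x^*$ is a local minimizer of problem (1).

For the converse, let $x^*$ be a local minimizer of problem (1). Near $(x^*,0)$, the feasible set of (9) is $t\ge t_0(x)$, where $t_0$ is smooth and $t_0=\Lambda(x,t_0)^Th$. By (10),

$$t_0=\lambda_0^Th+O(\|h\|^2).$$

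For $x$ near $x^*$, the implicit function theorem solves $h(x-V\omega)=0$ with $\omega=K^{-1}h+O(\|h\|^2)$. The point $\bar x=x-V\omega$ is feasible for problem (1), and

$$\|\bar x-x\|=O(\|h\|),\qquad f(\bar x)=f(x)+\lambda_0^Th+O(\|h\|^2).$$

For large $c$, every feasible $(x,t)$ near $(x^*,0)$ therefore satisfies

$$\Phi_0(x,t)\ge\Phi_0(x,t_0(x))\ge f(\bar x)+\|h(x)\|^2\ge f(x^*). \tag{12}$$

(3) At a regular solution, $f(\bar x)-f(x^*)\ge\kappa\|\bar x-x^*\|^2$ for some $\kappa>0$. By (12) and $\|\bar x-x\|=O(\|h\|)$, the function $\Phi_0(x,t_0(x))$ grows quadratically from $x^*$. Its Hessian is thus positive definite, which is the second-order condition for (9). The constraint gradient is nonzero and its multiplier is positive. ∎

**Corollary 2:** For any $L_1,L_2$ and any smooth $f$, there is an exact family whose members have one inequality of depth $m$. If $m<n$ and $f$ is nonconstant, no exact family with one inequality per member has all depths smaller than $m$.

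**Proof:** Replace $h_j\le0$, $j\in L_1$, by $h_j+y_j^2=0$. A regular solution $x^*$, with $y_j^*=\sqrt{-h_j(x^*)}$, gives a regular solution of the new problem. Indeed, the new Jacobian has full rank. On its null space, the inactive slack directions are determined by the $x$-direction, and each active slack contributes $2\lambda_j>0$ to the Hessian.

Evaluating the new constraints takes one call of $h$. Apply Theorem 2 with $\Omega=\{(x^*,y^*)\}$ and integer $c$. The last assertion follows from Corollary 1. ∎

## THE INTERMEDIATE CASES

Finally, we join the two extreme constructions. The following one uses the gradient of the objective, as Definition 1 permits.

**Theorem 3:** For any smooth $f$ and $1\le k\le m$, there is an exact family whose members have at most $k$ inequalities, each of depth at most $m-k+1$.

**Proof:** By the slack variables above, we may assume $L_1=\emptyset$. Include the unconstrained problems with objective $f+c\|h\|^2$, $c=1,2,\dots$. They cover the regular solutions with $g(x^*)=0$.

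Let $x^*$ be a regular solution with $g(x^*)=-J(x^*)^T\lambda\ne0$. Then $J(x^*)$ maps $g(x^*)^\perp$ onto $\lambda^\perp$, which has dimension $m-1$. Choose rational vectors $\bar v_1,\dots,\bar v_{m-k}$ such that, for

$$v_i(x)=\|g(x)\|^2\bar v_i-(g(x)^T\bar v_i)\,g(x),$$

the vectors $Jv_i$ are independent at $x^*$. Append $k$ coordinate vectors to these columns to obtain a matrix $M(x)$ that is invertible at $x^*$. The last $k$ rows of $\operatorname{adj}M(x^*)$ form a basis of the orthogonal complement of the $Jv_i$, and this complement contains $\lambda$.

Each of the last $k$ components of $\operatorname{adj}(M)h$ is a signed sum of products of one $h_j$ with $m-k$ factors $(Jv_i)_l$. Replace each product as follows. Start with $s=h_j(x)$, and for each factor $(Jv_i)_l$ replace $s$ by

$$h_l(x+sv_i(x))-h_l(x).$$

The result has depth $m-k+1$. It equals $h_j(x)$ times a smooth function that agrees at $x^*$ with the product of the factors. We thus obtain functions $\psi_i=\omega_i(x)^Th(x)$, $i=1,\dots,k$, where the $\omega_i$ are smooth and the $\omega_i(x^*)$ are the rows just described.

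Write $\lambda=\sum_i\mu_i\omega_i(x^*)$, and consider

$$\min f-c\sum_i\psi_i+\tfrac c2\|h\|^2\quad\text{s.t.}\quad\psi_i\le0,\ i=1,\dots,k.$$

The constraint gradients $J^T\omega_i$ are independent at $x^*$. For large $c$, the numbers $\mu_i+c$ are positive KKT multipliers. With $\Lambda=\sum_i\mu_i\omega_i$, the Lagrangian is $f+\Lambda^Th+\frac c2\|h\|^2$. Its Hessian at $x^*$ is

$$\nabla^2(f+\lambda^Th)+(\partial_x\Lambda)^TJ+J^T\partial_x\Lambda+cJ^TJ .$$

The first three terms are independent of $c$, and their sum is positive definite on the null space of $J$. So the whole matrix is positive definite for large $c$, and the reformulation is exact at $x^*$. With $c$ an integer, only countably many choices have been used. ∎

Let $m<n$, let $f$ be nonconstant, and let $1\le k\le m$. Denote by $r(m,k)$ the least $r$ for which an exact family exists with at most $k$ inequalities per member, each of depth at most $r$. Corollary 1 and Theorem 3 give

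$$\lceil m/k\rceil\le r(m,k)\le m-k+1 .$$

The two sides agree for $k=1$, $k=m-1$ and $k=m$. We have not determined $r(m,k)$ for the other values of $k$.

## REFERENCES

Bertsekas, D.P., 1975. Necessary and sufficient conditions for a penalty method to be exact. Math. Program., 9: 87-99.

Dolgopolik, M.V., 2016. Smooth exact penalty functions II: A reduction to standard exact penalty functions. Optim. Lett., 10: 1541-1560.

Fletcher, R., 1970. A class of methods for nonlinear programming with termination and convergence properties. In: Integer and Nonlinear Programming, Abadie, J. (Ed.). North-Holland, Amsterdam, pp: 157-175.

Gantmacher, F.R., 1959. The Theory of Matrices, Vol. 1. Chelsea, New York.

Gauvin, J. and F. Dubeau, 1982. Differential properties of the marginal function in mathematical programming. Math. Program. Study, 19: 101-119.

Glad, T. and E. Polak, 1979. A multiplier method with automatic limitation of penalty growth. Math. Program., 17: 140-155.

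Han, S.P. and O.L. Mangasarian, 1979. Exact penalty functions in nonlinear programming. Math. Program., 17: 251-269.

Huyer, W. and A. Neumaier, 2003. A new exact penalty function. SIAM J. Optim., 13: 1141-1158.

Jian, J.B., C.M. Tang, Q.J. Hu and H.Y. Zheng, 2005. A feasible descent SQP algorithm for general constrained optimization without strict complementarity. J. Comput. Applied Math., 180: 391-412.

Lawrence, C.T. and A.L. Tits, 1996. Nonlinear equality constraints in feasible sequential quadratic programming. Optim. Methods Softw., 6: 265-282.

Mayne, D.Q. and E. Polak, 1976. Feasible directions algorithms for optimization problems with equality and inequality constraints. Math. Program., 11: 67-80.

Ren, A., F. Duan, Z. Zhu and Z. Luo, 2007. A feasible SQP method with superlinear convergence for general constrained optimization. J. Applied Sci., 7: 1422-1427.

Robinson, S.M., 1974. Perturbed Kuhn-Tucker points and rates of convergence for a class of nonlinear-programming algorithms. Math. Program., 7: 1-16.

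Steffensen, J.F., 1933. Remarks on iteration. Skand. Aktuarietidskr., 16: 64-72.

Tits, A.L., A. Wächter, S. Bakhtiari, T.J. Urban and C.T. Lawrence, 2003. A primal-dual interior-point method for nonlinear programming with strong global and local convergence properties. SIAM J. Optim., 14: 173-199.
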